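# Exact Error Floors for One-Pass Split Learning with Quantized Activations and Black-Box Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Split learning lets small devices train a large model by sending cut-layer activations to a server. FedLite compresses these activations by clustering and adds a scalar correction to the returned gradient, but it converges only up to an error floor. This paper determines how low any protocol can push that floor in the worst case. We assume that each example is used in one round, that its $d$-dimensional activation gets a fixed number of bits, and that its loss is a black box. The numbers of examples and loss evaluations are subexponential in $d$, and the noise and smoothness bounds are arbitrary dimension-free constants.

For smooth nonconvex losses and every activation distribution on the unit ball, the minimax squared gradient norm is an explicit constant times the squared K-medians cost of the distribution. This holds up to logarithmically many bits and arbitrarily small perturbations. For a normalized linear client and a frozen strongly convex loss with condition number $\chi$, the minimax squared activation error at $r$ bits per coordinate tends to $(\chi-1)^2/\big((\chi-1)^2+4^{r+1}\chi\big)$ as $d\to\infty$. FedLite with optimal K-means attains this value after a small change to its backward pass.

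## 1 Introduction

Split learning (SL) keeps the first layers of a network on the clients and the rest on a server (Vepakomma et al., 2018; Thapa et al., 2020). The clients save memory, but they must upload an activation vector for every example. FedLite (Wang et al., 2022a) reduces this upload in two steps. In the forward pass, it replaces each activation $z$ by a product-quantized version $\tilde z$. In the backward pass, it adds $\lambda(z-\tilde z)$ to the gradient that the server computed at $\tilde z$.

**Limitations of the Existing Analysis.** The guarantee for FedLite contains a term that never decays, proportional to the largest squared quantization error. It says nothing about other designs. A protocol could quantize for the task, dither, reuse codebooks, probe the loss at many points, or replace $\lambda I$ by the true Hessian. It is natural to expect some of these changes to lower the worst-case floor.

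**Contributions.** We show that they do not, in a model that permits all of them (cf. Section 4). Let the Hessian of the loss with respect to the activation have eigenvalues in $[\mu,\Lambda_2]$.

- For smooth nonconvex losses, we prove a lower bound for every activation distribution on the unit ball. It equals an explicit constant $\Gamma$ times the squared clustering cost of the distribution. Clustering with $\lambda=(\mu+\Lambda_2)/2$ matches it, including the constant, up to logarithmically many bits and an arbitrarily small error (cf. Theorem 1).
- As $d\to\infty$, the floor at $r$ bits per coordinate is exactly $\Gamma4^{-r}$ for activations in the unit ball. For activations near an i.i.d. source, Shannon's distortion–rate function replaces $4^{-r}$. The FedLite quantizer attains both values (cf. Corollary 2).
- For a linear client and a frozen strongly convex loss, we find the floor in closed form. It is attained by setting $\lambda$ to the *harmonic* mean of $\mu$ and $\Lambda_2$ and adding a shrinkage term and a projection (cf. Theorem 3).
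- We construct fixed points of FedLite for every $\lambda$. They single out the harmonic mean, and they show that the published guarantee fails at $\lambda=\Lambda_2$ (cf. Proposition 4).

The lower bounds need fresh examples, a hard bit cap for each example, black-box access to each example's loss, and at most $2^{\gamma d}$ examples and evaluations for a small $\gamma>0$. The noise and smoothness of the hard problems depend on the desired accuracy but not on $d$. The upper bounds for the FedLite quantizer assume that K-means is solved optimally.

## 2 Background and Related Works

**Activation Compression.** The closest work is Wang et al. (2022a). Castiglia et al. (2022) prove related upper bounds for compressed embeddings, and Zhou et al. (2024) observe that unbiased compression still gives biased gradients. AQ-SGD (Wang et al., 2022b), EF-VFL (Valdeira et al., 2024) and Clapping (Kong et al., 2025) remove the floor by returning to the same examples. They do not cap the total number of bits spent on an example, so they lie outside our model.

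**Gradient Correction.** The FedLite update combines the straight-through estimator (Bengio et al., 2013) with the commitment loss of van den Oord et al. (2017). Tabesh et al. (2025) use the same term for weight quantization. Fang et al. (2026) bound the straight-through error by the distortion and argue that quantizers should minimize distortion. Theorem 1 is a converse to bounds of this kind. Xu et al. (2026) show that the floors of particular weight-quantized algorithms are tight, whereas our bounds cover all protocols in the model.

**Inexact Oracles.** Our nonconvex upper bound is the standard analysis of biased SGD (Ajalloeian and Stich, 2020). Devolder et al. (2013) treat gradients at shifted points as an inexact oracle, which gives a floor in the strongly convex case without the sharp constant. Shyam and Bullins (2026) prove lower bounds for oracles with biased answers. In our setting every answer is exact, and the difficulty is that the server does not know where to ask. We borrow the idea of hiding a random direction in a narrow cone from Singer and Vondrák (2015) and Risteski and Li (2016).

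**Universal Quantization.** Sending a fitted codebook together with the codewords is a classical route to the distortion–rate function (Ziv, 1972; Linder et al., 1994). Our analysis of the FedLite quantizer combines this idea with shape–gain coding (Sakrison, 1968). The new parts of this paper are the lower bounds with exact constants and the matching backward pass in the convex case.

## 3 Baseline: the FedLite Algorithm

**Setting.** An example $\xi$ supplies a smooth client map $u_\xi(w_c)\in\mathbb R^d$ with Jacobian $J_\xi$. Through its label, it also supplies a smooth server loss $h_\xi(w_s;z)$. Examples are i.i.d., and the objective is
$$F(w)=\mathbb E f(w;\xi),\qquad f(w;\xi)=h_\xi(w_s;u_\xi(w_c)),\qquad w=(w_c,w_s).$$
We fix constants $\Lambda_1\ge0$, $\mu<\Lambda_2$ and $\Lambda_3>0$, and assume throughout that
$$\|\nabla_z\nabla_{w_s}h_\xi\|\le\Lambda_1,\qquad \mu I\preceq\nabla_z^2h_\xi\preceq\Lambda_2I,\qquad\|J_\xi\|\le\Lambda_3. \tag{1}$$
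Matrix norms are operator norms, and $\mu$ may be negative. Define
$$m=\frac{\Lambda_2+\mu}2,\qquad M=\frac{\Lambda_2-\mu}2,\qquad\Gamma=\Lambda_1^2+M^2\Lambda_3^2 .$$
A problem is *$A$-regular* if $\nabla F$ is $A$-Lipschitz, $F(0)-\inf F\le A$, and $\mathbb E\|\nabla f(w;\xi)-\nabla F(w)\|^2\le A$ for all $w$.

**One Round of FedLite.** We treat the examples of a round as one batch of size $B$ and start from $w^{(0)}=0$.

1. **Quantization.** Cut the activations $z_1,\dots,z_B$ into subvectors of length $k$, and run K-means with $L$ centroids on all of them together. The codebook and codewords determine $\tilde z_1,\dots,\tilde z_B$.
2. **Server Gradients.** Evaluate $\nabla_{w_s}h_j$ and $\nabla_zh_j$ at $\tilde z_j$.
3. **Correction.** Form $\tilde g_j=\nabla_zh_j(w_s;\tilde z_j)+\lambda(z_j-\tilde z_j)$.
4. **Update.** Subtract from $w$ the batch average of $\alpha\big(J_j^\top\tilde g_j,\ \nabla_{w_s}h_j(w_s;\tilde z_j)\big)$.

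After $T$ rounds, we output a uniformly chosen iterate.

**The Existing Guarantee.** Theorem 4.1 of Wang et al. (2022a) bounds the squared gradient norm by $O(T^{-1/2})$ plus
$$2\big(\Lambda_1^2+(\Lambda_2-\lambda)^2\Lambda_3^2\big)\max\|z-\tilde z\|^2. \tag{2}$$
Its proof uses $\|\nabla_z^2h-\lambda I\|\le|\Lambda_2-\lambda|$, which (1) guarantees only for $\lambda\le m$. In that range, the best value of (2) is $2\Gamma\max\|z-\tilde z\|^2$.

## 4 Main Results

**Protocols.** A *$(b,N)$-protocol* has shared random coins and uses at most $N$ fresh examples, in batches of predetermined sizes. Each round has three parts.

1. The clients see the history and the entire maps $u_\xi$ of the batch. For each example, they choose a message from at most $2^b$ possibilities.
2. The server probes each $h_\xi$ at up to $N$ points $(w_s,z)$. A probe returns the value and all derivatives there. The probes of an example may depend on its message, its earlier answers, the coins, and the history of previous rounds.
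3. All client maps, messages and answers of the round join the common history. The losses of this batch are never probed again.

The output $\hat w$ is any function of the history and the coins. A message may also be sent in installments between probes, with the clients seeing all answers. Labels are accessible only through probes. Downlink traffic, gradient uploads and computation are free. FedLite is a protocol with one probe per example, whose message consists of that example's codewords and the whole codebook.

**Error Floors.** Fix a class of problems in each dimension, an error measure and a rate $r>0$.

- The floor is *at most* $D$ if for all $A,\varepsilon>0$ there is an $N$ such that, for all large $d$, some $(rd,N)$-protocol has expected error at most $D+\varepsilon$ on every $A$-regular problem in the class.
- The floor is *at least* $D$ if for every $\varepsilon>0$ there are $A,\gamma>0$ such that, for all large $d$, every $(rd,2^{\gamma d})$-protocol has expected error at least $D-\varepsilon$ on some $A$-regular problem in the class.

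When both hold, the floor *equals* $D$. A dimension-free number of rounds then approaches $D$, and no subexponential number does better.

### 4.1 General Losses: the Floor Is a Clustering Cost

For a distribution $\nu$ on the unit ball of $\mathbb R^d$, define the K-medians cost
$$\kappa_\nu(b)=\inf_{|\mathcal C|\le2^b}\ \mathbb E_{x\sim\nu}\operatorname{dist}(x,\mathcal C).$$
A problem is *$\varepsilon$-close to $\nu$* if each example has a vector $x_\xi\sim\nu$ with $\|u_\xi(w_c)-x_\xi\|\le\varepsilon$ for all $w_c$.

**Theorem 1 (Floor for general losses).**

(a) *For every $\varepsilon\in(0,1)$ there are $A,\gamma>0$, depending only on $\varepsilon$ and the constants in (1), with the following property. Let $d$, $\nu$ and $b\ge0$ be arbitrary, and let $2\le N\le2^{\gamma d}$. For every $(b,N)$-protocol, some $A$-regular problem that is $\varepsilon$-close to $\nu$ has*
$$\mathbb E\|\nabla F(\hat w)\|^2\ \ge\ \Gamma\,\kappa_\nu\big(b+2\log_2N+A\big)^2-\varepsilon .$$

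(b) *Take an $A$-regular problem and any quantizer. Suppose that $\bar e=\frac1B\sum_j\|z_j-\tilde z_j\|$ satisfies $\mathbb E\bar e\le\kappa$ and $\mathbb E\bar e^2\le Z^2$ at every $w$. Then the FedLite update with $\lambda=m$ and $\alpha=1/(A\sqrt T)$ gives*
$$\mathbb E\|\nabla F(\hat w)\|^2\ \le\ \Gamma\kappa^2+\frac{2(A^2+A/B+\Gamma Z^2)}{\sqrt T}.$$

On the problems in (a), a nearly optimal codebook for $\nu$ inside the unit ball gives $\kappa\le\kappa_\nu(b)+2\varepsilon$ and $Z\le3$. Therefore, everything a protocol can do beyond clustering and a scalar correction is worth at most $2\log_2N+O(1)$ bits per example, up to an arbitrarily small error. In (2), the factor $2$ can be removed and the maximum replaced by a mean. The remaining constant $\Gamma$ cannot be lowered.

The optimal codebook may be exponentially large and requires knowledge of $\nu$. In two basic cases, the small codebook that FedLite fits to each batch is enough. Let $D_P(r)=\inf\{\mathbb E(X-Y)^2: X\sim P,\ I(X;Y)\le r\text{ bits}\}$.

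**Corollary 2 (Optimality of the FedLite quantizer).** *Measure the error by $\|\nabla F(\hat w)\|^2$.*

(i) *For problems whose activations lie in the unit ball, the floor equals $\Gamma4^{-r}$.*

(ii) *Let $P$ be a distribution on $[-1,1]$, and let $\nu$ be the law of $d^{-1/2}(X_1,\dots,X_d)$ with i.i.d. $X_i\sim P$. For problems that are $\eta$-close to $\nu$, where $0<\eta\le1$, the floor is at least $\Gamma D_P(r)$ and at most $\Gamma\big(\sqrt{D_P(r)}+\eta\big)^2$.*

*FedLite attains both upper bounds with $\lambda=m$, $k=\lceil\sqrt{\log d}\rceil$, optimal K-means and any fixed batch size. It does not need to know $P$.*

### 4.2 Strongly Convex Losses: a Closed Form

With convexity, one can ask for closeness to the solution itself. The *convex class* consists of the problems with $\mu>0$, no trainable server parameters, and $u_\xi(w)=J_\xi w$ with $\|J_\xi\|\le1$, for which $F$ has a global minimizer $w^*$ in the unit ball. The error is
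$$\mathcal E(w)=\mathbb E\|u_\xi(w)-u_\xi(w^*)\|^2,$$
which satisfies $\frac\mu2\mathcal E(w)\le F(w)-F(w^*)\le\frac{\Lambda_2}2\mathcal E(w)$. Define
$$\chi=\frac{\Lambda_2}\mu,\qquad\omega^2=\frac{(\chi-1)^2}{4\chi},\qquad\lambda_h=\frac{2\mu\Lambda_2}{\mu+\Lambda_2}.$$

**Theorem 3 (Distortion–rate function of training).** *The floor of the convex class at rate $r>0$ equals*
$$\frac{\omega^2}{\omega^2+4^r}=\frac{(\chi-1)^2}{(\chi-1)^2+4^{r+1}\chi}.$$
*It is attained by FedLite with the quantizer of Corollary 2, projection of $w$ onto the unit ball, and the correction*
$$\tilde g=\nabla h_\xi(\tilde z)+\lambda_h(z-\tilde z)+\lambda_h\beta z, \tag{3}$$
*where $\beta$ is slightly larger than $\omega^24^{-r}$.*

Thus a small error $D$ costs $\log_2\omega+\frac12\log_2\frac{1-D}D$ bits per coordinate. For large $\chi$, quadrupling the condition number costs one more bit.

**The Effect of Shrinkage.** The last term of (3) is the gradient of a penalty on $\|z\|^2$ and needs no communication. It helps because smaller activations have smaller quantization error. Without it, our analysis gives $\omega^24^{-r}$, which can exceed the error of the trivial output $\hat w=0$.

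### 4.3 The Choice of the Correction Parameter

**Proposition 4 (Fixed points).** *Let $0<\mu<\Lambda_2$, $d\ge2$ and $\lambda\in\mathbb R$. Suppose that a deterministic quantizer maps $z$ to $\tilde z\ne z$. There are a quadratic loss with Hessian eigenvalues $\mu,\Lambda_2$ and a one-parameter affine client for which FedLite stays at the activation $z$ forever, while the optimal activation $z^*$ satisfies*
$$\|z-z^*\|^2=\big(\omega^2+(1-\lambda/\lambda_h)^2\big)\|z-\tilde z\|^2 .$$

With $\lambda=\lambda_h$ and $\beta=0$, inequality (7) in Appendix D gives the limiting error $\omega^2\kappa^2$ whenever the mean squared quantization error is at most $\kappa^2$. That case of the proof also covers affine clients. Every other $\lambda$ has fixed points with a larger ratio. Moreover, the example has $\Lambda_1=0$ and a nonzero gradient, so (2) is false at $\lambda=\Lambda_2$.

## 5 Conclusion

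We determined the worst-case error floor of one-pass SL with black-box losses and a bit cap for each example. Clustering with a scalar correction is optimal for general losses, and it is optimal for the convex class once shrinkage and projection are added. The arithmetic mean of the curvature bounds is optimal in the first case, and the harmonic mean in the second.

A lower floor therefore requires leaving the model. A protocol might revisit examples, move bits between examples under an average budget, or use the structure of the labels and the server network. Our bounds do not cover these options. They also leave open the best subvector length at practical dimensions.

## A Preliminaries

We use four known facts.

**(F1) Extension** (Wells, 1973; Azagra et al., 2017, Theorem 3.4). Suppose that values $\phi(x)$ and vectors $G(x)$ on a subset of $\mathbb R^d$ satisfy, for all pairs $x,y$,
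$$\Big|\phi(x)-\phi(y)-\tfrac12\langle G(x)+G(y),x-y\rangle\Big|\le\tfrac14\|x-y\|^2-\tfrac14\|G(x)-G(y)\|^2 .$$
Then some function on $\mathbb R^d$ with $1$-Lipschitz gradient has these values and gradients.

**(F2) Caps** (Shannon, 1959). For fixed $\vartheta\in(0,\pi/2)$, a cap of angular radius $\vartheta$ on a sphere in $\mathbb R^d$ has normalized measure $\operatorname{cap}_d(\vartheta)=(\sin\vartheta)^{d+o(d)}$. If $\|x\|=s$ and $\|x-z\|\le s\sin\vartheta$, the angle between $x$ and $z$ is at most $\vartheta$. Hence a ball of radius $s\sin\vartheta$ covers at most this fraction of the sphere of radius $s$.

**(F3) Hoeffding's inequality.** Let $v$ have $n$ independent uniform entries $\pm n^{-1/2}$ and zeros elsewhere. For fixed $x$, we have $\Pr(|\langle x,v\rangle|>t\|x\|)\le2e^{-t^2n/2}$.

**(F4) Source coding** (Berger, 1971). For $P$ on $[-1,1]$, the function $D_P$ is continuous on $(0,\infty)$. The least mean squared error per coordinate of a codebook with at most $2^{rk}$ points for $P^{\otimes k}$ is at least $D_P(r)$, and it tends to $D_P(r)$ as $k\to\infty$.

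The first lemma hides a large gradient inside a ball and a narrow cone. It supplies the exact constants in both lower bounds.

**Lemma A.1.** *Let $0\le a<g$ and $g^2-a^2<1$. There is $\gamma_0>0$ such that, for every $d\ge2$ and every unit vector $v\in\mathbb R^d$, some $C^\infty$ function $\phi_v$ has these properties:*

1. *$\|\nabla^2\phi_v\|\le1$ everywhere, and $\nabla\phi_v(av)=-gv$.*
2. *$\phi_v$ vanishes near every $x$ with $\|x\|\ge1$ and $|\langle x,v\rangle|\le\gamma_0\|x\|$.*
3. *At each $x$, we have $\nabla\phi_v(x)=c_1v+c_2x$ for scalars $c_1,c_2$ with $|c_2|\le1$.*

*Proof.* Choose $g_1>g$ with $g_1^2-a^2<1$, and let
$$S=\{x:\|x\|^2\ge g_1^2-a^2+2(a+g_1)|\langle x,v\rangle|\}.$$
The point $av$ is not in $S$. Prescribe value and gradient zero on $S$. At $av$, prescribe value $-ag_1/2$ and gradient $-g_1v$. For $x\in S$ and $y=av$, the condition in (F1) reads
$$\tfrac12g_1|\langle x,v\rangle|\le\tfrac14\big(\|x\|^2-2a\langle x,v\rangle+a^2-g_1^2\big),$$
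which follows from the definition of $S$. Pairs within $S$ satisfy the condition trivially. So an extension exists. Average it over the orthogonal maps that fix $v$, which preserves the prescribed data and the Lipschitz bound.

Pick $0<\gamma_0<\min\{g_1-g,1/2\}$ so small that
$$(1-2\gamma_0)^2\ge g_1^2-a^2+6\gamma_0(a+g_1).$$
Convolve the function with a smooth radial probability density supported in the ball of radius $\gamma_0$. By symmetry, the gradient at $av$ becomes $-g_2v$, and $g_2\ge g_1-\gamma_0>g$. Multiplying by $g/g_2$ gives $\phi_v$ and property 1.

Let $x$ be as in property 2, and let $\|x'-x\|\le2\gamma_0$. Then $\|x'\|\ge(1-2\gamma_0)\|x\|$ and $|\langle x',v\rangle|\le3\gamma_0\|x\|^2$, so $x'\in S$. Hence $\phi_v$ vanishes within distance $\gamma_0$ of $x$.

By symmetry, $\nabla\phi_v(x)$ lies in the span of $v$ and $x$. Its component orthogonal to $v$ is $c_2x_\perp$, where $x_\perp=x-\langle x,v\rangle v$. That component is zero at the point $x-x_\perp$, so the Lipschitz bound gives $|c_2|\le1$. If $x_\perp=0$, take $c_2=0$. ∎

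The second lemma surrounds each activation with a ball that no fixed point is likely to hit.

**Lemma A.2.** *Let $\nu$ be a distribution on the unit ball, and let $p,\eta\in(0,1)$. There is a measurable function $\tau$ with values in $\{0\}\cup[\eta,1]$ such that, for $x\sim\nu$,*
$$\sup_z\Pr\big(\tau(x)>0,\ \|x-z\|\le\tau(x)\big)\le p,\qquad\mathbb E\tau(x)\ge\kappa_\nu\Big(\log_2\frac2{p\eta}\Big)-2\eta .$$

*Proof.* Start from $\mathcal C=\{0\}$, whose cost $\mathbb E\operatorname{dist}(x,\mathcal C)$ is at most $1$. While some point lowers the cost by more than $p\eta$, add it. The process stops with $|\mathcal C|\le2/(p\eta)$. Set $\tau(x)=\operatorname{dist}(x,\mathcal C)-\eta$ when this number is at least $\eta$, and $\tau(x)=0$ otherwise. Then $\tau\ge\operatorname{dist}(\cdot,\mathcal C)-2\eta$, which gives the second claim.

On the event in the first claim, adding $z$ lowers the distance from $x$ to $\mathcal C$ by at least $\eta$. Since the process has stopped, the event has probability at most $p$. ∎

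**Lemma A.3.** *Fix $0<r'<r$ and $\delta>4^{-r'}$. Run the FedLite quantizer with $k=\lceil\sqrt{\log d}\rceil$, $L=\lfloor2^{r'k}\rfloor$ and optimal K-means. Pad with zeros if $k\nmid d$, and round the centroid entries to multiples of $1/d$. For all large $d$ and every batch size, the following hold.*

1. *If all $\|z_j\|\le2$, each message has at most $rd$ bits, and rounding adds at most $1/d$ to the K-means cost per example.*
2. *If all $\|z_j\|\le1$, then $\frac1B\sum_j\|z_j-\tilde z_j\|^2\le\frac\delta B\sum_j\|z_j\|^2+\frac2d$.*

*Proof.* The codewords of an example take $r'd+o(d)$ bits, and the codebook takes $O(kL\log d)=o(d)$ bits. Each centroid is the mean of its cluster. Moving it therefore raises the cost by the cluster size times the squared displacement, which totals at most $1/d$ per example. This proves part 1.

For part 2, it suffices to exhibit one good codebook. Choose $\vartheta\in(0,\pi/2)$ and $\eta\in(0,1)$ with
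$$4^{-r'}<\sin^2\vartheta,\qquad\sin^2\vartheta+\eta^2+\eta\le\delta.$$
Draw $\lceil\ln(1/\eta)/\operatorname{cap}_k(\vartheta)\rceil$ independent uniform directions in $\mathbb R^k$. Scale each by $1,(1-\eta),(1-\eta)^2,\dots$, stopping at the first scale below $(\cos\vartheta)/d$, and add the origin. There are $O(\log d)=2^{o(k)}$ scales, so by (F2) the codebook has at most $L$ points.

Send a subvector $y$ with $\|y\|\le1/d$ to the origin. For any other $y$, with probability at least $1-\eta$ some direction is within angle $\vartheta$ of it. In that case, project $y$ onto the direction and round the length down to a scale. The squared error is at most $(\sin^2\vartheta+\eta^2)\|y\|^2$. If there is no such direction, send $y$ to the origin.

The expected squared error of each subvector is thus at most $\delta\|y\|^2+d^{-2}$. Summing over the batch shows that some codebook has cost at most $\delta\sum_j\|z_j\|^2+B/d$. Optimal K-means does at least as well, and part 1 accounts for rounding. ∎

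**The Reference Run.** Both lower bounds draw a random *secret*, independently of all other randomness. The client maps do not involve the secret, and neither do certain reference losses $h^0_\xi$. The *reference run* executes the protocol on the same examples and coins, but answers probes with $h_\xi^0$. This run and its output $\hat w^0$ are independent of the secret.

Call a probe *safe* if $h_\xi=h^0_\xi$ in a neighborhood of it. If every probe of the reference run is safe, induction over the probes shows that the true run is identical, so $\hat w=\hat w^0$. A lower bound on the error averaged over the secret also holds for some fixed secret.

## B Proof of Theorem 1

### B.1 The Hard Problems

Let $\eta\in(0,1/2)$ be small. The constants in $O(\cdot)$ depend only on those in (1). Take $\tau$ from Lemma A.2 with $p=\eta2^{-b}N^{-2}$. An example is a draw $x\sim\nu$. Write $\bar x=\mathbb Ex$, $\bar\tau=\mathbb E\tau(x)$ and $n=\lfloor d/2\rfloor$.

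**Client.** For $w_c\in\mathbb R^n$, put $t_i=\Lambda_3\sqrt n\,w_{c,i}/\eta$ and
$$u_\xi(w_c)=x+o(w_c),\qquad o(w_c)=\frac\eta{\sqrt n}(\sin t_1,\dots,\sin t_n,\cos t_1,\dots,\cos t_n),$$
with a zero appended if $d$ is odd. Then $\|o\|=\eta$, so the problem is $\eta$-close to $\nu$. The Jacobian has orthogonal columns of norm $\Lambda_3$.

**Server.** The secret consists of a uniform sign $\theta$ and a vector $v$ as in (F3), supported on the first $n$ coordinates. Let $\ell$ have entries $n^{-1/2}$ in positions $n+1,\dots,2n$ and zeros elsewhere. Take $\phi_v$ and $\gamma_0$ from Lemma A.1 with $a=0$ and $g=1-\eta$.

Let $\psi$ be a smooth, radial, $1$-Lipschitz function with values in $[0,1]$. It equals $1-\eta$ near the origin and vanishes outside radius $1-\eta/4$. Using the same radial profile in every dimension gives $\|\nabla^2\psi\|\le C_\eta$. Choose $\varsigma\in(0,1]$ with $\Lambda_1\varsigma C_\eta\le\eta^2M$. For scalar $w_s$ and $\tau=\tau(x)$, define
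$$h^0(w_s;z)=\frac m2\|z-\bar x\|^2+M\bar\tau\langle\ell,z\rangle+\Lambda_1\bar\tau\varsigma\cos\frac{w_s}\varsigma,$$
$$h_\xi(w_s;z)=h^0(w_s;z)+(1-\eta)M\tau^2\phi_v\Big(\frac{z-x}\tau\Big)+\theta\Lambda_1\tau\varsigma\,\psi\Big(\frac{z-x}\tau\Big)\sin\frac{w_s}\varsigma .$$
The last two terms are omitted when $\tau=0$. Otherwise $\tau\ge\eta$, and so
$$\|\nabla_z^2h_\xi-mI\|\le(1-\eta)M+\Lambda_1\varsigma C_\eta/\eta\le M.$$
The mixed derivative has norm at most $\Lambda_1$. Hence (1) holds.

**Regularity.** Write $F(w)=G(w_s,o(w_c))$, where $G(w_s,o)=\mathbb Eh_\xi(w_s;x+o)$. For $\|o\|\le\eta$, the gradient of each $h_\xi$ at $(w_s,x+o)$ is $O(1)$. So $\|\nabla F\|$ and the gradient variance are $O(1)$. Since $G$ has period $2\pi\varsigma$ in $w_s$, we also have $\sup F-\inf F=O(1)$.

The Hessian of $G$ is $O(1/\varsigma)$. By the chain rule, the only other contribution to $\nabla^2F$ is the diagonal matrix with entries $\langle\nabla_oG,\partial_i^2o\rangle$. Each $\partial_i^2o$ has at most two nonzero entries, of size at most $\Lambda_3^2\sqrt n/\eta$.

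By property 3 of Lemma A.1, the radial form of $\psi$ and the choice of $\varsigma$, the vector $\nabla_oG$ is a combination of $o$, $\ell$ and $v$ with $O(1)$ coefficients. Its entries are therefore $O(n^{-1/2})$, and the diagonal matrix is $O(1/\eta)$. Thus the problem is $A$-regular for an $A$ that depends only on $\eta$ and (1).

### B.2 Main Proof of Part (a)

Since $\nabla\phi_v$ and $\psi$ are $1$-Lipschitz and $\|o\|=\eta$,
$$\tau\nabla\phi_v(o/\tau)=-\tau v+O(\eta),\qquad\tau\psi(o/\tau)=\tau+O(\eta).$$
It follows that $\nabla_oG=M\bar\tau(\ell-v)+O(\eta)$. Up to a vector of norm $O(\eta)$, the gradient of $F$ has entries
$$\partial_{w_{c,i}}F=-M\Lambda_3\bar\tau\big(v_i\cos t_i+n^{-1/2}\sin t_i\big),\qquad\partial_{w_s}F=\Lambda_1\bar\tau\Big(\theta\cos\frac{w_s}\varsigma-\sin\frac{w_s}\varsigma\Big).$$
When we square and average over the secret, the cross terms vanish. Hence, for every fixed $w$,
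$$\mathbb E_{v,\theta}\|\nabla F(w)\|^2=\Gamma\bar\tau^2+O(\eta). \tag{4}$$

A probe at $z$ is safe if $\tau=0$. It is also safe if both $\|z-x\|>\tau$ and $|\langle z-x,v\rangle|\le\gamma_0\|z-x\|$. We bound the chance that either of these two conditions fails in the reference run.

Fix an example, and condition on the coins and the history before its round. The reference loss is the same for all examples, so the message determines the probes. They lie in a set of at most $2^bN$ points that is independent of $x$. By Lemma A.2 and a union bound over examples, the first condition fails for some example with $\tau>0$ with probability at most $2^bN^2p=\eta$.

The vectors $z-x$ of the reference run are independent of $v$. By (F3), the second condition fails somewhere with probability at most $2N^2e^{-\gamma_0^2n/2}$. This is at most $\eta$ for small $\gamma$, because $2\le N\le2^{\gamma d}$ also forces $d\ge1/\gamma$.

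Therefore $\Pr(\hat w\ne\hat w^0)\le2\eta$. Since $\|\nabla F\|=O(1)$ and $\hat w^0$ is independent of the secret, (4) and Lemma A.2 give
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\Gamma\bar\tau^2-O(\eta)\ge\Gamma\kappa_\nu\Big(b+2\log_2N+\log_2\frac2{\eta^2}\Big)^2-O(\eta).$$
Choose $\eta\le\varepsilon$ so that the last term is at most $\varepsilon$, and take $A\ge\log_2(2/\eta^2)$. ∎

### B.3 Proof of Part (b)

By (1), the map $z\mapsto\nabla_zh_\xi-mz$ is $M$-Lipschitz, and $z\mapsto\nabla_{w_s}h_\xi$ is $\Lambda_1$-Lipschitz. With $\lambda=m$, the update direction $\hat g$ therefore differs from the exact mini-batch gradient by at most $\sqrt\Gamma\,\bar e$. Given $w$, its mean $\bar g$ and variance $V$ satisfy
$$\|\bar g-\nabla F(w)\|^2\le\Gamma\kappa^2,\qquad V\le2A/B+2\Gamma Z^2.$$
Since $\alpha A\le1$, smoothness gives
$$\begin{aligned}\mathbb EF(w-\alpha\hat g)-F(w)&\le-\alpha\langle\nabla F(w),\bar g\rangle+\frac\alpha2\|\bar g\|^2+\frac{\alpha^2AV}2\\&=-\frac\alpha2\|\nabla F(w)\|^2+\frac\alpha2\|\bar g-\nabla F(w)\|^2+\frac{\alpha^2AV}2 .\end{aligned}$$
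Sum over the rounds and divide by $\alpha T/2$. ∎

## C Proof of Corollary 2

**Upper Bounds.** For (i), Lemma A.3 lets us apply Theorem 1(b) with $\kappa^2=Z^2=\delta+2/d$. Let $r'\uparrow r$ and $\delta\downarrow4^{-r}$.

For (ii), take a length-$k$ codebook of rate $r'$ from (F4), clip it to $[-1,1]^k$, and scale it by $d^{-1/2}$. It quantizes $x_\xi$ with mean squared error at most $D_P(r')+o(1)$, since a padded block contributes only $O(k/d)$. By Minkowski's inequality, it quantizes the activation with mean squared error at most $\big(\sqrt{D_P(r')}+\eta\big)^2+o(1)$. Optimal K-means does at least as well on every batch. Apply part 1 of Lemma A.3 and Theorem 1(b), and let $r'\uparrow r$.

**Lower Bounds.** Fix $r''>r$. After decreasing $\gamma$, we have $rd+2\log_2N+A\le r''d$ in Theorem 1(a) for large $d$. It remains to bound $\kappa_\nu(r''d)$.

For (i), let $\nu$ be uniform on the sphere of radius $1-\varepsilon$, so that the hard problems have activations in the unit ball. If $\sin\vartheta<2^{-r''}$, then by (F2) any $2^{r''d}$ balls of radius $(1-\varepsilon)\sin\vartheta$ cover measure $o(1)$. Hence $\liminf_d\kappa_\nu(r''d)\ge(1-\varepsilon)2^{-r''}$.

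For (ii), take $\varepsilon\le\eta$. Clipping a codebook $\mathcal C$ to $d^{-1/2}[-1,1]^d$ can only lower its cost. After clipping, changing one coordinate of $x$ changes $Y=\operatorname{dist}(x,\mathcal C)^2$ by at most $4/d$. The Efron–Stein inequality gives $\operatorname{Var}Y\le8/d$. Since $|\sqrt Y-\sqrt{\mathbb EY}|\le\sqrt{|Y-\mathbb EY|}$, fact (F4) yields
$$\mathbb E\sqrt Y\ge\sqrt{D_P(r'')}-(8/d)^{1/4}.$$

In both cases, let $r''\downarrow r$ and $\varepsilon\downarrow0$. ∎

## D Proof of Theorem 3

Put $\rho=M/m\in(0,1)$. Then $\omega^2=\rho^2/(1-\rho^2)$ and $\lambda_h=m(1-\rho^2)$.

### D.1 Upper Bound

For one example, write $z^*=u_\xi(w^*)$ and
$$\Delta=z-z^*,\qquad e=z-\tilde z,\qquad p=e+\frac{\nabla h_\xi(\tilde z)-\nabla h_\xi(z^*)}{\lambda_h}.$$
The correction (3) is then $\tilde g=\nabla h_\xi(z^*)+\lambda_h(p+\beta z)$.

Let $H$ be the average Hessian on the segment from $z^*$ to $\tilde z$. We have $\lambda_h(p-e)=H(\Delta-e)$, and hence
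$$\Delta-p=(\lambda_hH^{-1}-I)(p-e).$$
Because $\lambda_h/\mu-1=1-\lambda_h/\Lambda_2=\rho$, it follows that $\|\Delta-p\|\le\rho\|p-e\|$.

Fix $\eta\in(0,1)$. Use $\|p-e\|^2\le(1+t)\|p\|^2+(1+1/t)\|e\|^2$ with $t=(1-\eta)/\omega^2$. This gives
$$2\langle p,\Delta\rangle=\|\Delta\|^2+\|p\|^2-\|\Delta-p\|^2\ \ge\ \|\Delta\|^2+\eta(1-\rho^2)\|p\|^2-\frac{\omega^2}{1-\eta}\|e\|^2. \tag{5}$$
Since $\|z^*\|\le1$, we also have
$$2\langle z,\Delta\rangle\ge\|\Delta\|^2+\|z\|^2-1. \tag{6}$$

Let $\overline{\mathbb E}$ denote the batch average followed by expectation given $w$. Suppose that the quantizer satisfies
$$\overline{\mathbb E}\|e\|^2\le\delta\,\overline{\mathbb E}\|z\|^2+\kappa^2,$$
and set $\beta=\omega^2\delta/(1-\eta)$. The vectors $J_j^\top\nabla h_j(z_j^*)$ are independent, with mean $\nabla F(w^*)=0$ and variance at most $A$. The projection is nonexpansive and keeps $\|z\|\le1$. So the next iterate $w^+$ satisfies
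$$\mathbb E\|w^+-w^*\|^2\le\|w-w^*\|^2-2\alpha\lambda_h\overline{\mathbb E}\langle p+\beta z,\Delta\rangle+3\alpha^2\Big(\frac AB+\lambda_h^2\,\overline{\mathbb E}\|p\|^2+\lambda_h^2\beta^2\Big).$$

Insert (5) and (6). The terms in $\|z\|^2$ cancel by the choice of $\beta$. If $\alpha\le\eta/(3m)$, the total coefficient of $\overline{\mathbb E}\|p\|^2$ is nonpositive. Since $\overline{\mathbb E}\|\Delta\|^2=\mathcal E(w)$, summing over the rounds yields
$$(1+\beta)\,\mathbb E\,\mathcal E(\hat w)\le\beta+\frac{\omega^2\kappa^2}{1-\eta}+\frac1{\alpha\lambda_hT}+3\alpha\Big(\frac A{\lambda_hB}+\lambda_h\beta^2\Big). \tag{7}$$

With $\alpha=\eta/(3m\sqrt T)$, the last two terms are $O(T^{-1/2})$, uniformly in $d$. Lemma A.3 supplies any $\delta>4^{-r}$ with $\kappa^2=2/d$. Finally, $\beta/(1+\beta)$ tends to $\omega^2/(\omega^2+4^r)$ as $\eta\downarrow0$ and $\delta\downarrow4^{-r}$. ∎

### D.2 Lower Bound

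**The Hard Problems.** Fix $0<\omega_1<\omega$ and $\vartheta\in(0,\pi/2)$ with $\sin\vartheta<2^{-r}$. By (F2), there is $c_0>0$ with $2^{rd}\operatorname{cap}_d(\vartheta)\le2^{-2c_0d}$ for large $d$. Define
$$s=(1+\omega_1^2\sin^2\vartheta)^{-1/2},\qquad\tau=s\sin\vartheta,\qquad c=(0,\dots,0,s)\in\mathbb R^d.$$
The secret $v$ is as in (F3), supported on the first $n=d-1$ coordinates. Apply Lemma A.1 with $a=\omega_1$ and $g=\omega_1/\rho$. This is allowed because $g^2-a^2=\omega_1^2/\omega^2<1$. We may decrease $\gamma_0$ freely.

An example consists of a Haar-random orthogonal matrix $O$ and an independent vector $\zeta\sim\mathcal N\big(0,\frac2{c_0d}I\big)$. Put $y=Oc+\zeta$ and
$$u_\xi(w)=Ow,\qquad h^0_\xi(z)=\frac m2\|z-y\|^2,\qquad h_\xi(z)=h^0_\xi(z)+M\tau^2\phi_v\Big(\frac{O^\top z-c}\tau\Big).$$
The Hessian of $h_\xi$ has eigenvalues in $[\mu,\Lambda_2]$, and
$$\nabla F(w)=m(w-c)+M\tau\nabla\phi_v\Big(\frac{w-c}\tau\Big),\qquad\nabla f(w;\xi)=\nabla F(w)-mO^\top\zeta .$$

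Since $Mg=m\omega_1$, the minimizer is $w^*=c+\omega_1\tau v$, which has norm $1$. The problem thus belongs to the convex class and is $A$-regular with $A=\max\{\Lambda_2,2m^2/c_0\}$. Its error is $\mathcal E(w)=\|w-w^*\|^2$.

**The Probes Are Safe.** A probe at $z$ is safe if $x=O^\top z-c$ satisfies $\|x\|>\tau$ and $|\langle x,v\rangle|\le\gamma_0\|x\|$.

In the reference run, fix an example and condition on the coins and the earlier rounds. The message and $y$ determine the probes. So they lie in a set $\mathcal Z(y)$ of at most $2^{rd}N$ points. Let $W$ be the event that $\operatorname{dist}(Oc,\mathcal Z(y))\le\tau$.

Let $\mathbb P$ be the true law of $(Oc,y)$, and let $\mathbb Q$ be the law of $(Oc,\zeta)$. Under $\mathbb Q$, the first component is uniform on the sphere of radius $s$ and independent of the second. By (F2), $\mathbb Q(W)\le N2^{-2c_0d}$. The Gaussian likelihood ratio satisfies
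$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=e^{c_0ds^2/2}\le2^{c_0d}.$$
By the Cauchy–Schwarz inequality, $\mathbb P(W)\le\sqrt N\,2^{-c_0d/2}$. Hence every probe of every example has $\|x\|>\tau$, except with probability $N^{3/2}2^{-c_0d/2}$.

Now apply (F3) to the at most $N^2$ vectors $x$ of the reference run and to $x^0=\hat w^0-c$. They all satisfy $|\langle x,v\rangle|\le\gamma_0\|x\|$, except with probability $2(N^2+1)e^{-\gamma_0^2n/2}$. For small $\gamma$ and $N\le2^{\gamma d}$, both exceptional probabilities tend to zero.

**The Error.** Outside these events, we have $\hat w=\hat w^0$ and
$$\mathcal E(\hat w)=\|x^0-\omega_1\tau v\|^2\ge\|x^0\|^2-2\gamma_0\omega_1\tau\|x^0\|+\omega_1^2\tau^2\ge(1-\gamma_0^2)\,\frac{\omega_1^2\sin^2\vartheta}{1+\omega_1^2\sin^2\vartheta}.$$
The right-hand side tends to $\omega^2/(\omega^2+4^r)$ as $\omega_1\uparrow\omega$, $\sin\vartheta\uparrow2^{-r}$ and $\gamma_0\downarrow0$. ∎

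## E Proof of Proposition 4

Let $e=z-\tilde z$. Take a symmetric matrix $H$ whose set of eigenvalues is $\{\mu,\Lambda_2\}$, and a unit vector $a$ with $\langle a,Ha\rangle=\lambda_h$. From $(H-\mu I)(H-\Lambda_2I)=0$ we get
$$\|Ha\|^2=(\mu+\Lambda_2)\lambda_h-\mu\Lambda_2=\mu\Lambda_2=(1+\omega^2)\lambda_h^2.$$
Therefore $\|(H-\lambda I)a\|^2=\omega^2\lambda_h^2+(\lambda_h-\lambda)^2>0$. Rotate $H$ and $a$ together so that $(H-\lambda I)a$ is a positive multiple of $e$. Define
$$t=\frac{\|(H-\lambda I)a\|\,\|e\|}{\lambda_h},\qquad z^*=z-ta,\qquad u(w)=z+wa,\qquad h(z')=\tfrac12\langle z'-z^*,H(z'-z^*)\rangle,$$
and let every example have this client map and loss. At $w=0$, the FedLite update direction is
$$\langle a,H(ta-e)+\lambda e\rangle=t\lambda_h-\langle(H-\lambda I)a,e\rangle=0 .$$
So the iterate never moves. The optimal activation is $u(-t)=z^*$, the true gradient is $F'(0)=t\lambda_h\ne0$, and $\|z-z^*\|^2=t^2$ has the stated value. ∎
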